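# Exact Values of Fixed-Discount $L_1$, $L_\infty$ and Submodular Robust MDPs in $\tilde O(m^2n^\omega)$ Expected Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks each transition distribution from an uncertainty set. The known strongly polynomial algorithms for $L_1$ and $L_\infty$ sets use nested policy iteration and solve polynomially many linear systems. We show that, for a constant discount factor and boundedly many actions, a randomized algorithm matches the best known bound for solving one linear system, up to logarithmic factors.

For $(s,a)$-rectangular RMDPs with $n$ states, $m$ actions and a constant discount factor, we prove the following.

- **(a)** For $L_1$, $L_\infty$ and interval sets, a strongly polynomial Las Vegas algorithm computes the exact values and optimal policies in $\tilde O(m^2n^\omega)$ expected arithmetic operations, where $\omega$ is the matrix multiplication exponent.
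- **(b)** The same bound holds for all submodular uncertainty sets given by an oracle, with $\tilde O(m^2n^2)$ expected oracle calls. For robust Markov chains, this number of calls is optimal up to logarithmic factors.
- **(c)** A deterministic variant uses $\tilde O(m^2n^3)$ operations.

## 1 Introduction

**Robust Markov decision processes.** Transition probabilities estimated from data are known only up to a confidence region. RMDPs [Iye05, NE05] ask for a policy whose discounted cost is smallest against the worst distributions in these regions. With a single action the model is a robust Markov chain (RMC), so solving an RMC is robust policy evaluation. Common regions are $L_1$ balls, $L_\infty$ balls and products of intervals.

**Exact value computation.** Evaluating an ordinary Markov chain exactly means solving a dense linear system. The best known bound for this is $O(n^\omega)$ arithmetic operations. An uncertainty set can have exponentially many vertices, so robustness might be expected to cost much more. We study how much more it has to cost.

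**Previous computational results.** For a constant discount factor, policy iteration is strongly polynomial on MDPs [Ye11] and on turn-based stochastic games [HMZ13]. Asadi et al. [ACG+26] extended this to $L_\infty$ RMDPs. Our starting point is the work of Asadi, Chatterjee, Montaseri and Shafiee [ACMS26]. For $L_1$ and $L_\infty$ sets, they show that $O(nm)$ RMC solutions suffice and that each requires $O(n^3\log^2 n)$ linear systems.

Zhong and Ye [ZY26] sharpen this analysis and treat further uncertainty sets. Their operation bound has the form
$$O\big((nm-n+1)\,[(1+\mathsf G)(n^3+\mathsf C_{\rm in})+\mathsf C_{\rm out}]\big).$$
Here $\mathsf G$ controls the number of inner iterations, and $\mathsf C_{\rm in},\mathsf C_{\rm out}$ are the costs of finding worst-case distributions for one policy and for all state-action pairs. For dense inputs with $m\ge2$, this expression is at least of order $mn^{\omega+1}+m^2n^3$, even if $\mathsf G$ is constant and fast linear algebra is used. The Long Chain instances of [ACMS26] also show that policy iteration can require $\Omega(n)$ evaluations.

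**Our contributions.** For a constant discount factor, we solve $L_1$, $L_\infty$ and interval RMDPs exactly in $\tilde O(m^2n^\omega)$ expected operations (Theorem 1). We extend the bound to arbitrary submodular sets given by an oracle (Theorem 2). We also give a deterministic bound of $\tilde O(m^2n^3)$ (Theorem 3).

**Technical contributions.** The proof has three main ingredients.

1. We do not iterate over adversary policies. We learn the order of the optimal values by cutting the states into blocks. There are at most $n-1$ cuts, and each adds one vector to a least-squares problem, although it may affect every uncertainty set.
2. We show that the squared residuals of these problems, measured at the current scale, sum to $\tilde O(nm)$. Thus $\tilde O(nm)$ random linear measurements suffice for the entire run. We compute them online with fast matrix multiplication.
3. We solve the remaining robust problem to constant accuracy without reading the transition data in full.

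**Related works.** Projecting the costs, solving approximately and then fixing a variable is the scheme of Tardos [Tar86]. Graur, Sidford and Tu [GST26] speed up the exact solution of ordinary MDPs by reducing it to policy evaluations and approximate solves. Radons [Rad16] solves certain contractive absolute value equations at the cubic cost of Gaussian elimination. Searching for the order of the values appears in Gimbert and Horn [GH08].

Our data structure combines sketched least squares [Sar06] with the look-ahead used for online linear systems [SY15] and dynamic inverses [BNS19]. Sampling relative to an offset is as in variance-reduced value iteration [SWWY18], and the halving arguments follow Hopcroft [Hop71]. For a discount factor given in binary, Suilen and Pérez [SP26] solve polytopic $(s,a)$-rectangular RMDPs in time polynomial in the bit length of the input.

## 2 Preliminaries

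**Notation.** The state set is $S=[n]$ with $n\ge2$. For a vector $p$ and a set $U$, let $p(U)=\sum_{s\in U}p_s$. We write $\mathbf 1_U$ for an indicator vector and $e_j$ for a unit vector. The distance $\operatorname{dist}$ is Euclidean. Lipschitz constants and contractions refer to $\|\cdot\|_\infty$.

**RMDPs and values.** Each state has $m$ actions. Let $J$ be the set of the $N=nm$ state-action pairs, and let $s(j)$ be the state of pair $j$. Each pair has a cost $c_j$ and a nonempty compact set $\mathcal P_j$ of distributions on $S$. The discount factor is $\gamma\in(0,1)$, and $H=\lceil1/(1-\gamma)\rceil$. All data are rational.

The value vector $v^\star$ is the unique solution of
$$v_s=\min_{j:\,s(j)=s}\Big(c_j+\gamma\max_{p\in\mathcal P_j}p^\top v\Big)\qquad(s\in S).\tag{1}$$
The minimizers and maximizers at $v^\star$ form optimal policies [Iye05, NE05]. We will use that every $\gamma$-contraction $T$ satisfies
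$$\|x-x'\|_\infty\le H\big(\|Tx-x\|_\infty+\|Tx'-x'\|_\infty\big).\tag{2}$$

**Uncertainty sets.** An *$L_1$ or $L_\infty$ set* consists of the distributions supported on a given successor set and within a given radius of a nominal distribution on that set. An *interval set* consists of the distributions with $\underline p\le p\le\overline p$, where $\underline p\ge0$. Every $L_\infty$ set is an interval set. Successor sets and radii may differ between pairs.

Let $\nu_j(U)=\max_{p\in\mathcal P_j}p(U)$. The *greedy vector* of an ordering of $S$ is the vector $p$ with $p(U)=\nu_j(U)$ for every prefix $U$. We rely on the following property, which also underlies the cumulative potential of [ACMS26].

> **(G)** For every ordering of $S$, the greedy vector belongs to $\mathcal P_j$.

A *submodular set* consists of the distributions with $p(U)\le\nu(U)$ for all $U$. Here $\nu$ is monotone and submodular, with $\nu(\emptyset)=0$ and $\nu(S)=1$. By Edmonds' theorem [Edm70], such a set satisfies (G) with $\nu_j=\nu$. A *cumulative oracle* takes a pair $j$, an ordering stored in memory and an index $i$, and returns $\nu_j$ of the first $i$ states.

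**Problem statement.** Problem $\mathsf{DiscRMDP}$ asks for $v^\star$ and optimal policies of both players. Problem $\mathsf{DiscRMC}$ is the case $m=1$.

## 3 Overview of Results

### 3.1 Complexity Definitions

We count arithmetic operations, comparisons, index operations and random bits. An algorithm is *strongly polynomial* if this count is polynomial in $n$ and $m$, and all intermediate numbers have bit length polynomial in that of the input and of the oracle answers. A *Las Vegas* algorithm is always correct, and its count is taken in expectation.

Let $\omega>2$ be any constant for which a recursive bilinear algorithm multiplies rational $n\times n$ matrices in $O(n^\omega)$ operations. For example, $\omega=2.372$ is admissible [ADV+25]. Inverses and column bases can be computed within the same bound [IMH82].

The notation $\tilde O$ hides factors polynomial in $\log N$ and $H$. *With high probability* means with probability at least $1-(HN)^{-C}$, for a constant $C$ that we may choose.

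### 3.2 Main Results

**Theorem 1.** *For a constant discount factor, Problem $\mathsf{DiscRMDP}$ with $L_1$, $L_\infty$ or interval sets has a strongly polynomial Las Vegas algorithm that uses $\tilde O(m^2n^\omega)$ expected operations. In particular, Problem $\mathsf{DiscRMC}$ with these sets takes $\tilde O(n^\omega)$ expected operations.*

**Theorem 2.** *For a constant discount factor and submodular sets given by a cumulative oracle, the following hold.*

1. *Problem $\mathsf{DiscRMDP}$ has a strongly polynomial Las Vegas algorithm that uses $\tilde O(m^2n^\omega)$ operations and $\tilde O(m^2n^2)$ oracle calls in expectation.*
2. *Every always-correct algorithm for Problem $\mathsf{DiscRMC}$ makes at least $n(n-1)$ calls on some instance.*

**Theorem 3.** *In the settings of Theorems 1 and 2, Problem $\mathsf{DiscRMDP}$ has a deterministic strongly polynomial algorithm that uses $\tilde O(m^2n^3)$ operations and oracle calls.*

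| Uncertainty sets | Operations | Reference |
|---|---|---|
| $L_\infty$ | $\tilde O(n^{\omega+5})$ | [ACG+26] |
| $L_1$, $L_\infty$ | $\tilde O(n^{\omega+4})$ | [ACMS26] |
| $L_1$, $L_\infty$, interval | $\tilde O((1+\mathsf G)\,n^{\omega+1})$ | [ZY26] |
| **$L_1$, $L_\infty$, interval, submodular (oracle)** | **$\tilde O(n^3)$, deterministic** | **Theorem 3** |
| **$L_1$, $L_\infty$, interval, submodular (oracle)** | **$\tilde O(n^\omega)$, expected** | **Theorems 1 and 2** |

*Table 1: Bounds for constant $\gamma$ and constant $m\ge2$. Earlier algorithms are charged $O(n^\omega)$ per linear system.*

**Significance.** An ordinary Markov chain is an RMC with radius zero. Hence, for constant $\gamma$ and $m$, a smaller exponent in Theorem 1 would improve the best known bound for exactly evaluating a dense Markov chain. In this regime, choosing the actions and guarding against the adversary together add only logarithmic factors to that bound.

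## 4 Overview of Theorem 1: RMDPs with $L_1$, $L_\infty$ and Interval Sets

The complete proof is in Appendix A. It has four steps.

**Blocks and scales.** The algorithm keeps a set of surviving pairs, an ordered partition of $S$ into blocks, and a scale $\Delta$. Every surviving pair is optimal up to $\Delta$, and neighboring values in a block differ by at most $\Delta$. Each phase solves a residual problem to within a small multiple of $\Delta$. It then deletes pairs, cuts blocks and halves $\Delta$. A very small residual lets the algorithm skip scales, which removes the dependence on bit length.

**Total load.** Least squares removes the part of $v^\star$ that is constant on blocks. The remaining residual is caused by pairs that will soon be deleted and by states far from the median of their block. Such a state soon lies in a block of half the size. Each pair and each state therefore contributes during only polylogarithmically many phases.

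**Online projection.** A vector of Euclidean norm $\sqrt\lambda\,\Delta$ can be recovered entrywise, to within a small multiple of $\Delta$, from $\tilde O(\lambda)$ random measurements. We draw the measurement vectors in advance and update them in batches along a binary tree.

**Coarse solver.** Inside a block the Bellman operator remains nonlinear, and sampling can miss the one successor that the adversary prefers. We replace the operator by a cheaper contraction. The two nearly agree on vectors that are almost constant on each block outside a few states. The target vector has this form, and we can test whether the computed vector does.

## 5 Overview of Theorems 2 and 3: Oracle and Deterministic Variants

Only the coarse solver and its bookkeeping use more than property (G). With a cumulative oracle, we sample blocks and round the values inside each block to a few levels (Appendix B). Replacing both randomized subroutines by exact computation gives Theorem 3 (Appendix C).

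## 6 Conclusion and Limitations

For a constant discount factor and boundedly many actions, exact robust planning with these uncertainty sets has the same randomized upper bound as evaluating one Markov chain, up to logarithmic factors. Several limitations remain. The dependence on $m$ is quadratic, and the dependence on $H$ is polynomial. The $n^\omega$ bound uses randomness and counts arithmetic operations rather than bit operations. Finally, the method needs (G), so it does not cover $L_p$ sets with $1<p<\infty$, for which [ACMS26] proves root-sum hardness.

## Appendix A: Proof of Theorem 1

Throughout, let $\varepsilon=1/(3200H^2)$ and $\eta=\varepsilon/N$.

### A.1 Blocks and Residuals

A *knapsack* is a pair $(w,\beta)$ with $w\in\mathbb R^S_{\ge0}$ and $0\le\beta\le w(S)$.

**Lemma 1.** *Every $L_1$ set and every interval set satisfies (G). Moreover, there are two knapsacks with $\beta^1+\beta^2=1$ such that*
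$$\nu_j(U)=\min(\beta^1,w^1(U))+\min(\beta^2,w^2(U)).$$

*Proof.* For an interval set, take $(\underline p,\underline p(S))$ and $(\overline p-\underline p,1-\underline p(S))$. For an $L_1$ set with center $\hat p$, radius $\delta$ and successor set $\mathit{Succ}$, put $\tau=\min(\delta/2,1)$. Take $(\hat p,1-\tau)$ and $(\tau\mathbf 1_{\mathit{Succ}},\tau)$.

In the first case, the right-hand side equals $\min(\overline p(U),1-\underline p(S\setminus U))$. In the second, it equals $\min(1,\hat p(U)+\tau)$ if $U$ meets $\mathit{Succ}$, and $0$ otherwise. In both cases it bounds $p(U)$ for every feasible $p$.

Given an ordering, fill each knapsack in that order. This gives $0\le q^i\le w^i$ with $q^i(S)=\beta^i$, and $p=q^1+q^2$ attains the bound on every prefix. In the interval case $p$ is clearly feasible. In the $L_1$ case $p$ is supported on $\mathit{Succ}$, and $\|p-\hat p\|_1\le\|\hat p-q^1\|_1+\|q^2\|_1=2\tau\le\delta$. ∎

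For the analysis, fix an ordering $\prec$ along which $v^\star$ is nonincreasing, and let $p_j^\star$ be its greedy vectors. By summation by parts, $p_j^\star$ attains the maximum in (1) at $v^\star$. Let $B$ be the $N\times n$ matrix with rows $e_{s(j)}-\gamma p_j^\star$, and put
$$z=c-Bv^\star.$$
Then $z\ge0$, and every state has a pair with $z_j=0$.

An ordered partition $\mathcal C=(C_1,\dots,C_q)$ of $S$ into *blocks* is *consistent* if $v^\star_s>v^\star_t$ whenever the block of $s$ precedes the block of $t$. In that case the sets $U_i=C_1\cup\dots\cup C_i$ are prefixes of $\prec$. Although the algorithm does not know $B$, it can compute
$$a_U:=B\mathbf 1_U=\big(\mathbf 1_U(s(j))-\gamma\nu_j(U)\big)_{j\in J}\qquad\text{for }U=U_1,\dots,U_q.$$

Let $\mathcal F_j$ be the set of $p\in\mathcal P_j$ with $p(U_i)=\nu_j(U_i)$ for all $i$. It contains $p_j^\star$. Define
$$h_j(x)=\max_{p\in\mathcal F_j}p^\top x,\qquad R(x)_j=c_j+\gamma h_j(x)-x_{s(j)}.$$
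Both maps depend on $\mathcal C$. Each $h_j$ is monotone and $1$-Lipschitz.

**Lemma 2.** *Assume (G), and let $\mathcal C$ be consistent.*

1. *Suppose an ordering lists the blocks in order, and $x$ is nonincreasing along it within each block. Then its greedy vector maximizes $\sum_{t\in C}p_tx_t$ over $\mathcal F_j$ for every block $C$, and hence attains $h_j(x)$.*
2. *We have $R(v^\star)=z$. If $u$ is constant on blocks, then $R(x+u)=R(x)-Bu$.*

*Proof.* The greedy vector $p$ lies in $\mathcal F_j$. Let $p'\in\mathcal F_j$, and let $Q$ be an initial segment of $C_i$. Then $p'(C_i)=p(C_i)$ and
$$p'(Q)=p'(U_{i-1}\cup Q)-\nu_j(U_{i-1})\le p(Q).$$
Summation by parts inside $C_i$ proves item 1. Applying it to $\prec$ gives $R(v^\star)=z$. All members of $\mathcal F_j$ give each block the same mass, so $h_j(x+u)=h_j(x)+p_j^{\star\top}u$. ∎

### A.2 The Algorithm and Its Invariant

Let $\operatorname{med}(x)$ be the vector whose value on a block $C$ is the $\lceil|C|/2\rceil$-th largest entry of $x$ on $C$. This map is $1$-Lipschitz. Put $y^\star=v^\star-\operatorname{med}(v^\star)$.

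**Definition 1.** Let $E\subseteq J$, $y\in\mathbb R^S$ and $\Delta\ge0$. The configuration $(E,\mathcal C,y,\Delta)$ is *valid* if the following hold.

- **(I1)** $E$ contains every $j$ with $z_j=0$, and $z_j\le\Delta$ for all $j\in E$.
- **(I2)** $\mathcal C$ is consistent, and the values of $\prec$-consecutive states in one block differ by at most $\Delta$.
- **(I3)** Each $y_s$ lies between $0$ and $y_s^\star$ and satisfies $|y_s-y^\star_s|\le\Delta$. Moreover, $y_s=0$ unless $|y_s^\star|\ge\Delta/4$.

For $\Delta>0$, the *active* states and pairs are
$$X=\{s:|y_s^\star|\ge\eta\Delta\},\qquad Z=\{j\in E:z_j\ge\eta\Delta\}.$$
By (I3), $\operatorname{supp}y\subseteq X$.

The algorithm uses two subroutines. The first maintains a subspace $V\subseteq\mathbb R^N$, initially zero. The operation $\mathrm{Insert}(a)$ replaces $V$ by $V+\mathbb Ra$ and has *size* $1$. The operation $\mathrm{Query}(b,r)$ takes a power of two $r$ and has size $r$.

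An adaptively chosen sequence of operations is *labelled* if every operation of size $r$ can be given a word of length $r$, over an alphabet of at most $5N$ letters, such that:

- the label of an insertion determines its vector;
- the label of a query, together with the labels of earlier insertions, determines a subspace of dimension at most $r$ that contains $b$.

The rule interpreting labels must be fixed before any random bit is drawn. It is used only in the analysis.

**Lemma 3 (Online projection).** *Consider a labelled sequence of total size at most $M\le(HN)^{O(1)}$, in which at most $n$ inserted vectors are not unit vectors. It can be processed in $\tilde O((M+n)Nn^{\omega-2})$ operations. With high probability, every query returns a pair $(\hat\rho,\sigma)$ for which some $\rho\in b+V$ satisfies*
$$\|\rho\|_2\le\sigma\le6\operatorname{dist}(b,V),\qquad\|\hat\rho-\rho\|_\infty\le\sigma/\sqrt r.$$

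**Lemma 4 (Coarse solver).** *Consider $L_1$ and interval sets, and a valid configuration with $\Delta>0$. Let $u$ be an unknown vector that is constant on blocks, and let $x^\star=v^\star-u$. Suppose we are given $\hat c$ and $D$ with*
$$|\hat c_j-(c-Bu)_j|\le\varepsilon\Delta\quad(j\in E),\qquad\|x^\star-y\|_\infty\le D\le(HN)^{O(1)}\Delta.$$
*There is a procedure $\mathrm{Coarse}(\hat c,D)$ that, with high probability, uses $\tilde O(N(1+|X|+D^2/\Delta^2))$ operations and returns $x,\hat z$ with*
$$\|x-x^\star\|_\infty\le\Delta/32,\qquad|\hat z_j-z_j|\le\Delta/4\quad(j\in E).$$
*Computing $R(y)$ takes $\tilde O(N(1+|X|))$ operations. The bookkeeping over all refinements of $\mathcal C$, including the computation of the vectors $a_U$, takes $\tilde O(Nn)$ operations.*

We prove these two lemmas in Sections A.4 and A.5.

> **Algorithm 1 (Block refinement)**
>
> Set $E\gets J$, $\mathcal C\gets(S)$, $y\gets0$ and $\Delta\gets3H\|c\|_\infty$. Call $\mathrm{Insert}(a_S)$. Repeat the following *phase*.
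>
> 1. Set $b\gets R(y)$. Let $r$ be the least power of two exceeding $|\operatorname{supp}y|$. Set $(\cdot,\sigma_0)\gets\mathrm{Query}(b,r)$.
> 2. If $y=0$, set $\Delta\gets\min(\Delta,3H\sigma_0)$. If $\Delta=0$, leave the loop.
> 3. Double $r$ until $r\ge(6\sigma_0/(\varepsilon\Delta))^2$. Set $(\hat\rho,\sigma)\gets\mathrm{Query}(b,r)$.
> 4. Set $(x,\hat z)\gets\mathrm{Coarse}(c+\hat\rho-b,\ H\sigma)$.
> 5. Remove from $E$ every $j$ with $\hat z_j>\Delta/4$, and call $\mathrm{Insert}(e_j)$ for it.
> 6. Sort each block by decreasing $x$. Cut it wherever consecutive entries differ by more than $\Delta/16$. Call $\mathrm{Insert}(a_U)$ for each new prefix $U$.
> 7. Using the new blocks, set $\bar x\gets x-\operatorname{med}(x)$. Let $y_s$ be $\operatorname{sign}(\bar x_s)\max(|\bar x_s|-\Delta/4,0)$, rounded toward zero to a multiple of $\Delta/16$. Set $\Delta\gets\Delta/2$.
>
> After the loop, choose one pair of $E$ at each state and an ordering that lists the blocks in order. Return the value of the Markov chain given by the corresponding greedy vectors.

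Since $|\bar x_s|\le n\Delta/16$, each rounding in Step 7 is a binary search with $O(\log n)$ comparisons. At each query,
$$V=\{Bu:u\text{ is constant on blocks}\}+\operatorname{span}\{e_j:j\notin E\}.\tag{3}$$

**Lemma 5.** *As long as the subroutines meet their guarantees, the configuration is valid at the start of every phase and after Step 2. If the loop ends, the algorithm returns $v^\star$.*

*Proof.* The initial configuration is valid because $\|v^\star\|_\infty\le H\|c\|_\infty$.

Consider either query of a phase, with its vector $\rho$. By (3) and Lemma 2, there is a block-constant $u$ such that $\rho=b-Bu=R(y+u)$ on $E$. Put $x^\star=v^\star-u$. Lemma 2 gives
$$z_j=(c-Bu)_j+\gamma h_j(x^\star)-x^\star_{s(j)}.\tag{4}$$
Define the $\gamma$-contraction
$$(Tx)_s=\min_{j\in E,\ s(j)=s}\big((c-Bu)_j+\gamma h_j(x)\big).$$
It fixes $x^\star$ by (4) and (I1), and $\|Ty-y\|_\infty\le\|\rho\|_2$. Hence (2) gives
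$$\|x^\star-y\|_\infty\le H\|\rho\|_2.\tag{5}$$

*Step 2.* Suppose $y=0$. Then $\|x^\star\|_\infty\le H\sigma_0$, so $v^\star$ varies by at most $2H\sigma_0$ on each block. Also $\rho=c-Bu$ on $E$, so (4) gives $z_j\le3H\sigma_0$ on $E$. The configuration is therefore valid with scale $3H\sigma_0$.

*Steps 3 and 4.* Since $\operatorname{dist}(b,V)\le\sigma_0$, we have $\sigma\le6\sigma_0$. Thus $\|\hat\rho-\rho\|_\infty\le\varepsilon\Delta$. On $E$ we have $c+\rho-b=c-Bu$. Together with (5), this gives the hypotheses of Lemma 4. The upper bound on $D$ follows from Lemma 6 below, which uses only the validity of the current configuration.

*Step 5.* Every deleted pair has $z_j>0$, and every remaining pair has $z_j\le\Delta/2$.

*Step 6.* Inside an old block, differences of $x^\star$ equal differences of $v^\star$. States separated by a new cut differ in $x$ by more than $\Delta/16$, so their values are strictly ordered. On a new block, the order statistics of $x$ and $x^\star$ differ by at most $\Delta/32$. Consecutive values there differ by at most $\Delta/8$.

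*Step 7.* For the new blocks, $\|\bar x-y^\star\|_\infty\le\Delta/16$. Therefore $|y_s-y_s^\star|\le\Delta/4+\Delta/16+\Delta/16<\Delta/2$. If $y_s\ne0$, then $|y_s^\star|>3\Delta/16$, the signs of $y_s$ and $y_s^\star$ agree, and $|y_s|\le|y_s^\star|$. This proves (I3) at scale $\Delta/2$.

Finally, if $\Delta=0$, then $z$ vanishes on $E$ and $v^\star$ is constant on blocks. The chosen pairs and greedy vectors then attain (1) at $v^\star$, so the chosen chain has value $v^\star$. ∎

### A.3 Bounding the Total Load

Let $\mu_s=m+\sum_jp^\star_{j,s}$, so that $\sum_s\mu_s=2N$. The *load* of a valid configuration with $\Delta>0$ is
$$\lambda=|Z|+\sum_{s\in X}\mu_s.$$
Note that $|X|\le\lambda\le3N$.

**Lemma 6.** *We have $\operatorname{dist}(R(y),V)\le(\sqrt{3\lambda}+3\eta\sqrt N)\Delta$.*

*Proof.* Let $d_s=\min(\Delta,|y_s^\star|)$. By (I3), $y^\star-d\le y\le y^\star+d$. The functions $t\mapsto t\pm\min(\Delta,|t|)$ are nondecreasing. Hence both $y^\star\pm d$ are nonincreasing along $\prec$ within each block, and Lemma 2 gives $h_j(y^\star\pm d)=p_j^{\star\top}(y^\star\pm d)$. By monotonicity,
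$$|h_j(y)-h_j(y^\star)|\le p_j^{\star\top}d.$$

Put $u=\operatorname{med}(v^\star)$, so that $R(y^\star)-Bu=z$. For $j\in E$,
$$|(R(y)-Bu)_j|\le z_j+p_j^{\star\top}d+d_{s(j)}\le(k_j+3\eta)\Delta,$$
where $k_j=\mathbf 1_Z(j)+p_j^\star(X)+\mathbf 1_X(s(j))$. We have $0\le k_j\le3$ and $\sum_{j\in J}k_j=\lambda$, so $\sum_jk_j^2\le3\lambda$. By (3), the coordinates outside $E$ can be set to zero. ∎

**Lemma 7.** *Measure the load of each nonfinal phase after Step 2. As long as the subroutines meet their guarantees, every such load is at least $1$, and the loads sum to $O(N\log^2(HN))$.*

*Proof.* Suppose that nothing is active. Then $y=0$ and $\lambda=0$. Step 2 and Lemma 6 give
$$\Delta\le3H\sigma_0\le18H\operatorname{dist}(b,V)\le54H\eta\sqrt N\,\Delta<\Delta,$$
a contradiction. Hence $\lambda\ge1$.

The scale at least halves between phases. An active pair satisfies $\eta\Delta\le z_j\le\Delta$, so each pair is active in $O(\log(1/\eta))$ phases.

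Now let $s$ be active at scale $\Delta$ in a block $C$. Let $t$ be the $\lceil|C|/2\rceil$-th state of $C$ along $\prec$. Then $|v_s^\star-v_t^\star|\ge\eta\Delta$. After $\lceil\log_2(n/\eta)\rceil$ further phases, (I2) implies that the values in any block differ by less than $\eta\Delta$. The block of $s$ is then a $\prec$-interval inside $C$ that avoids $t$, so it has at most $|C|/2$ states.

A state in a singleton block is never active. Thus each state is active in $O(\log n\log(n/\eta))$ phases. Summing with the weights $\mu_s$ proves the bound. ∎

### A.4 Online Projection

We use the following standard fact [Ver18, Theorem 4.6.1]. Let $G$ have $k$ rows of independent uniform signs, let $\mathcal Y$ be a fixed subspace of dimension at most $d$, and let $0<\zeta<1$. For absolute constants $c_1,c_2>0$, with probability at least $1-2\exp(c_1d-c_2\zeta^2k)$,
$$(1-\zeta)\|x\|_2\le k^{-1/2}\|Gx\|_2\le(1+\zeta)\|x\|_2\qquad\text{for all }x\in\mathcal Y.\tag{6}$$

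*Proof of Lemma 3.* Let $K$ be the least power of two with $K\ge n$.

**Exact projection.** Let $\Pi$ set to zero the coordinates of the inserted unit vectors. Apply $\Pi$ to the other inserted vectors, and let $F$ be a column basis of the result. The orthogonal projector onto $V^\perp$ is $\Pi-F(F^\top F)^{-1}F^\top$. Since $F$ has at most $n$ columns, we can apply this projector to $\tilde O(n)$ vectors in $\tilde O(Nn^{\omega-1})$ operations.

A query with $r>K$ is answered in this way, with $\hat\rho=\rho$ the projection of $b$. We obtain $\sigma\in[\|\rho\|_2,2\|\rho\|_2]$ by repeatedly doubling $\|\rho\|_\infty$ and comparing squares. The cost is $\tilde O(rNn^{\omega-2})$.

**Schedule.** The other operations are placed in *epochs* of $K$ time slots. The slots of an epoch are the leaves of a complete binary tree. An operation of size $r$ occupies the first node with $r$ leaves that lies after the previous operation, in a new epoch if necessary. Fewer than $r$ slots are skipped, so there are at most $1+2M/K$ epochs.

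Let $\Lambda=\Theta(\log^3(HN))$, with a sufficiently large constant. At the start of an epoch, draw for every node $g$ with $d$ leaves an independent $\Lambda d\times N$ sign matrix $G_g$.

**The maps $L_g$.** Let $V_0$ be the subspace at the start of the epoch. At the root, $L_g$ is the orthogonal projector onto $V_0^\perp$.

Let $g$ have children $g_0,g_1$, and let the columns of $A$ be the vectors inserted during $g_0$. Select columns $A'$ of $A$ so that $Y=G_gL_gA'$ is a column basis of $G_gL_gA$. Define
$$L_{g_0}=L_g,\qquad L_{g_1}=L_g-L_gA'(Y^\top Y)^{-1}Y^\top G_gL_g,\tag{7}$$
where the subtracted term is zero if $A'$ is empty. Thus $L_{g_1}b=L_g(b-a)$ for some $a\in\operatorname{range}A$ that minimizes $\|G_gL_g(b-a)\|_2$. By induction, $L_gb\in b+V$ at the start of $g$.

For a query occupying $g$, let $\rho=L_gb$. We compute $G_g\rho$ and return
$$\hat\rho=G_g^\top G_g\rho/(\Lambda r).$$
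Write $\sigma'=\|G_g\rho\|_2/\sqrt{\Lambda r}$. We also return a rational $\sigma\in[1.2\sigma',2.4\sigma']$, found by repeatedly halving $2\|G_g\rho\|_\infty$ and comparing squares.

**Cost.** The maps $L_g$ are never formed. Let $W_g$ stack the sign matrices of $g$ and all its descendants. It has $\tilde O(d)$ rows. On entering $g$, we hold $W_gL_g$.

At the root, this matrix is obtained by exact projection. For $g_0$ it is a submatrix of $W_gL_g$. For $g_1$ we multiply (7) on the left by $W_{g_1}$. Both $W_{g_1}L_g$ and $G_gL_g$ are available, so this costs $\tilde O(Nd^{\omega-1})$ operations. There are $K/d$ nodes with $d$ leaves, so an epoch costs $\tilde O(Nn^{\omega-1})$. Each query costs a further $\tilde O(Nr)$. This gives the stated total.

**Adaptivity.** Fix a node $g$ with $d$ leaves, and condition on all randomness except $G_g$. Neither $L_g$ nor the operations and answers preceding $g$ depend on $G_g$.

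A *record* of $g$ lists the positions, types and labels of the operations within $g$ up to some time. There are at most $(20N)^d$ possible records. Each determines a subspace $\mathcal Y$ of dimension at most $d$ that contains all its inserted and queried vectors.

Apply (6) to every subspace $L_g\mathcal Y$, with $\zeta=1/(10\log_2K)$. By the choice of $\Lambda$, a union bound over records and nodes shows that all these inequalities hold with high probability. For vectors $b'$ in the subspace of the actual record, the minimizing property in (7) then gives
$$\|L_{g_1}b'\|_2\le\frac{1+\zeta}{1-\zeta}\,\|L_g(b'-a)\|_2\qquad\text{for every }a\in\operatorname{range}A.\tag{8}$$

**Accuracy.** Consider a query. Let $A_1,\dots,A_k$ be the insertion matrices at the ancestors where the path to the query turns right. Then $V=V_0+\sum_i\operatorname{range}A_i$ and $k\le\log_2K$.

Take any $a_i\in\operatorname{range}A_i$ and apply (8) from the lowest of these ancestors upward. At each ancestor, $b$ and the vectors already subtracted belong to the subspace of its record. We obtain
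$$\|\rho\|_2\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^k\operatorname{dist}\Big(b-\sum_ia_i,\ V_0\Big).$$
Minimizing over the $a_i$ yields $\|\rho\|_2\le2\operatorname{dist}(b,V)$. By (6) at the query node, $0.9\|\rho\|_2\le\sigma'\le1.1\|\rho\|_2$. The bounds on $\sigma$ follow.

Finally, $\rho$ is independent of the matrix $G$ at the query node, and
$$\hat\rho_j-\rho_j=\frac1{\Lambda r}\sum_i\sum_{j'\ne j}G_{ij}G_{ij'}\rho_{j'}.$$
For fixed $j$, the products $G_{ij}G_{ij'}$ are independent uniform signs. By Hoeffding's inequality, the error exceeds $\|\rho\|_2/\sqrt r$ with probability at most $2e^{-\Lambda/2}$. A union bound over coordinates and queries completes the proof. ∎

### A.5 The Coarse Solver

*Proof of Lemma 4.*

**Bookkeeping.** Consider a knapsack $(w,\beta)$ from Lemma 1. Its *critical block* is the first block $C=C_i$ with $w(U_i)\ge\beta$. Greedy filling saturates the earlier blocks and puts no mass on later ones. It places the remaining mass $\beta'=\beta-w(U_{i-1})$ in $C$. By Lemma 2,
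$$h_j(x)=\ell_j^\top x+\kappa_j^1(x)+\kappa_j^2(x).$$
Here $\ell_j\ge0$ collects the saturated weights, and each of the other two terms has the form
$$\kappa(x)=\max\{q^\top x:\ 0\le q\le w,\ \operatorname{supp}q\subseteq C,\ q(C)=\beta'\}.$$
The total masses of the three terms sum to $1$.

For each knapsack we store all sums $w(U_i)$. When a block is cut in two, we obtain the new sum by adding up the weights in the smaller part. Each state is in the smaller part at most $\log_2n$ times.

We also store the critical block in a balanced search tree ordered by weight, and $\ell_j$ in a tree of partial sums. The critical block only shrinks, so each state leaves it at most once. The total cost, including the vectors $a_U$, is $\tilde O(Nn)$.

If $x$ is constant on $C$ outside $k$ given states, we compute $\kappa(x)$ in $\tilde O(1+k)$ operations by merging all other states into one item. This gives the bound for $R(y)$.

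**The linear part.** Draw $\tilde O(1+D^2/\Delta^2)$ states with probabilities proportional to $\ell_j$. Let $\tilde\ell_j$ be their empirical measure, scaled to mass $\ell_j(S)$; it is zero if $\ell_j=0$. Put
$$\bar h_j(x)=\ell_j^\top y+\tilde\ell_j^\top(x-y)+\kappa_j^1(x)+\kappa_j^2(x).$$
The vector $x^\star$ is fixed before sampling. Hoeffding's inequality therefore gives, with high probability,
$$|\bar h_j(x^\star)-h_j(x^\star)|\le\varepsilon\Delta\qquad(j\in E).\tag{9}$$
Each sample uses $O(\log(HN))$ random bits and one search in the tree. This many bits keep the bias below $\varepsilon\Delta/2$, which is absorbed in (9).

**The nonlinear part.** Fix a guess $k\ge1$, and let $k'=k+\lceil k/\varepsilon\rceil$. If $|C|\le k'$, put $\tilde\kappa=\kappa$.

Otherwise, let $F$ consist of the $k'$ heaviest states of $C$ together with $C\cap\operatorname{supp}y$. Let $\theta$ be the $(k+1)$-st largest entry of $x$ on $C$. Define $\tilde\kappa(x)=\kappa(\tilde x)$, where
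$$\tilde x_t=x_t\quad(t\in F),\qquad\tilde x_t=\max(x_t,\theta)\quad(t\in C\setminus F).$$
The map $x\mapsto\tilde x$ is $1$-Lipschitz. Outside $F$ and the $k$ largest entries, $\tilde x$ equals $\theta$. After sorting $x$ once, each evaluation thus costs $\tilde O(k+|X|)$.

Call $x$ *$\alpha$-flat* if $\bar x=x-\operatorname{med}(x)$ satisfies two conditions: at most $k$ entries exceed $\alpha\Delta$ in absolute value, and $|\bar x_t|\le2\Delta$ for all $t\notin\operatorname{supp}y$.

**Claim.** *If $x$ is $\alpha$-flat, then $0\le\tilde\kappa(x)-\kappa(x)\le2(\alpha+\varepsilon)\Delta$.*

The lower bound holds because $\tilde x\ge x$. For the upper bound, assume $|C|>k'$ and shift $x$ so that its median on $C$ is zero. Then $\theta\le\alpha\Delta$. Let $Q=\{t\in C\setminus F:x_t<-\alpha\Delta\}$, so that $|Q|\le k$. On $C$,
$$\tilde x-x\le2\alpha\Delta+2\Delta\mathbf 1_Q.$$
If $w(Q)\le\varepsilon$, the claim follows by evaluating a maximizer for $\tilde x$ at $x$.

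Otherwise, some state of $Q$ has weight above $\varepsilon/k$, and hence so do all $k'$ heaviest states. At least $k/\varepsilon$ of these have $x_t\ge-\alpha\Delta$, and their total weight exceeds $1\ge\beta'$. Greedy filling therefore never reaches an entry below $-\alpha\Delta$. This gives $\kappa(x)=\kappa(\max(x,-\alpha\Delta))$. Since $\tilde x\le\max(x,-\alpha\Delta)+2\alpha\Delta$, the claim follows in this case too.

**The procedure.** Let $\tilde h_j$ be $\bar h_j$ with each $\kappa$ replaced by $\tilde\kappa$. Both functions are $1$-Lipschitz. Define
$$(\tilde Tx)_s=\min_{j\in E,\ s(j)=s}\big(\hat c_j+\gamma\tilde h_j(x)\big),$$
and define $\bar T$ in the same way from $\bar h_j$. Both are $\gamma$-contractions. By (4), (I1) and (9),
$$\|\bar Tx^\star-x^\star\|_\infty\le2\varepsilon\Delta.$$

Set $\alpha=23H\varepsilon$. For $k=1,2,4,\dots$, iterate $\tilde T$ from $y$ until $\|\tilde Tx-x\|_\infty\le\varepsilon\Delta$. The initial residual is $O(D+n\Delta)$, so $\tilde O(1)$ iterations suffice. If $x$ is $\alpha$-flat, return $x$ and
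$$\hat z_j=\hat c_j+\gamma\tilde h_j(x)-x_{s(j)}.$$
Otherwise move to the next guess.

**An accepted vector is accurate.** The claim gives $|\tilde h_j(x)-\bar h_j(x)|\le4(\alpha+\varepsilon)\Delta$. Applying (2) to $\bar T$,
$$\|x-x^\star\|_\infty\le H(4\alpha+7\varepsilon)\Delta\le99H^2\varepsilon\Delta\le\Delta/32.$$
By (4) and (9),
$$|\hat z_j-z_j|\le(4\alpha+6\varepsilon)\Delta+2\|x-x^\star\|_\infty\le\Delta/4.$$

**Every guess $k\ge|X|$ is accepted.** We have $x^\star-\operatorname{med}(x^\star)=y^\star$. By (I3) and $\eta\le\varepsilon$, the vector $x^\star$ is $\varepsilon$-flat. The claim then gives $\|\tilde Tx^\star-x^\star\|_\infty\le10\varepsilon\Delta$. Applying (2) to $\tilde T$ yields $\|x-x^\star\|_\infty\le11H\varepsilon\Delta$. Hence $\|\bar x-y^\star\|_\infty\le22H\varepsilon\Delta$, and $x$ is $\alpha$-flat.

All guesses used are therefore $O(1+|X|)$, which gives the operation bound. ∎

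### A.6 Main Proof of Theorem 1

*Proof.*

**Labels.** Consider a run up to the first violation of a subroutine guarantee. Every inserted vector is one of the $N$ unit vectors, or is $a_U$ for one of the $n$ prefixes of $\prec$. One letter identifies it, and these letters determine $\mathcal C$.

Label a query by listing $\operatorname{supp}y$ in nonincreasing order of $y$, with signs, and padding with blanks. Together with $\mathcal C$, this label determines an ordering as in Lemma 2, with the zero entries of each block ordered by index. It therefore determines greedy vectors $p_j$ such that
$$R(y)=c+\sum_{t\in\operatorname{supp}y}y_t\,\big(\gamma p_{j,t}-\mathbf 1[s(j)=t]\big)_{j\in J}.$$
So $b$ lies in a determined subspace of dimension at most $1+|\operatorname{supp}y|\le r$. The alphabet has at most $N+3n+1\le5N$ letters. Thus the sequence is labelled.

**Operations.** Consider a phase of load $\lambda\ge1$. By Lemma 6, both $\sigma_0$ and $\sigma$ are $O(\sqrt\lambda\,\Delta)$. Its queries have size $\tilde O(\lambda)$, and the work outside the data structure costs $\tilde O(N\lambda)$.

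There are at most $N+n$ insertions. By Lemma 7, the total size of all operations is $\tilde O(N)$. Lemmas 3 and 4 now bound the cost of the loop by
$$\tilde O(N^2n^{\omega-2}+N^2)=\tilde O(m^2n^\omega).$$
The final linear system costs $O(n^\omega)$. By a union bound, with probability at least $1/2$ no guarantee is violated. In that event the algorithm returns $v^\star$, by Lemma 5.

**Verification.** Abort a run if it exceeds this budget or reaches an undefined step. Given a returned vector, sort it, compute all greedy vectors, and test (1) exactly. This takes $\tilde O(Nn)$ operations. If the test succeeds, it also supplies optimal policies. After an abort or a failed test, restart. The output is always correct, and the expected number of runs is at most two.

**Bit lengths.** The following argument applies to every run within the budget. The inserted vectors clearly have polynomial bit length.

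Formula (7) contains a constant number of occurrences of $L_g$, and the tree has depth $O(\log n)$. Hence each $L_g$ is a matrix expression of polynomial size. It uses sums, products and inverses, and its operands are sign matrices, coordinate projectors, matrices of inserted vectors, and their transposes.

Give each subexpression an input vector and an output vector. A sum adds outputs, a product feeds one output into the next input, and an inverse exchanges input and output. By induction, the resulting linear system has exactly one solution for each input to the whole expression. The system has polynomial size, so Cramer's rule bounds the bit length of the entries of $L_g$ by a polynomial. The fast linear algebra routines form only Schur complements, their inverses, and linear or bilinear forms in such matrices. Their intermediate numbers therefore also have polynomial length.

Lengths do not compound across phases. Apart from halving, $\Delta$ changes only through a query with $b=R(0)=c$. Each entry of $y$ is $\Delta/8$ times an integer of absolute value at most $n$. Within a call to Coarse, each of the $\tilde O(1)$ iterations selects entries and forms linear combinations. Their coefficients have a common denominator of polynomial length. All intermediate numbers thus have polynomial bit length. ∎

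## Appendix B: Proof of Theorem 2

*Proof of item 1.* It suffices to prove Lemma 4 for a cumulative oracle, counting calls as operations. The projection structure makes no oracle calls, so the total number of calls is then $\tilde O(N^2)$.

Each vector $a_U$ needs $N$ calls. Let $\pi_j(C_i)=\nu_j(U_i)-\nu_j(U_{i-1})$. When $\pi_j(C)>0$, define
$$f_{j,C}(x)=\frac1{\pi_j(C)}\max_{p\in\mathcal F_j}\sum_{t\in C}p_tx_t.$$
This function is $1$-Lipschitz. By Lemma 2, $h_j=\sum_C\pi_j(C)f_{j,C}$. If $x$ is sorted and takes $k$ distinct values on $C$, then $f_{j,C}(x)$ needs $O(k)$ calls. Only blocks meeting $\operatorname{supp}y$ contribute to $h_j(y)$, which gives the bound for $R(y)$.

Fix a state $o$ in each block. Given $x$, let $\xi=x-y$. For $s$ in the block of $o$, clip $\xi_s-\xi_o$ to $[-2\Delta,2\Delta]$ and round it to a multiple of $\varepsilon\Delta$. Let $\phi(x)_s$ be the result plus $y_s+\xi_o$.

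Before rounding, this coordinate equals
$$y_s+\operatorname{median}(\xi_o-2\Delta,\ \xi_s,\ \xi_o+2\Delta).$$
That map is $1$-Lipschitz. It fixes $x^\star$, because $x^\star-y$ varies by at most $2\Delta$ on each block by (I3). Consequently,
$$\|\phi(x)-x^\star\|_\infty\le\|x-x^\star\|_\infty+\varepsilon\Delta.$$
Moreover, $\phi(x)$ takes at most $|C\cap\operatorname{supp}y|+O(1/\varepsilon)$ values on a block $C$.

For each $j$, sample $k=\tilde O(1+D^2/\Delta^2)$ blocks $C^1,\dots,C^k$ from $\pi_j$. Each sample is a binary search over the numbers $\nu_j(U_i)$, with the same precision as in Section A.5. Put
$$\tilde h_j(x)=h_j(y)+\frac1k\sum_{i=1}^k\big(f_{j,C^i}(\phi(x))-f_{j,C^i}(y)\big).$$
Evaluating each distinct sampled block once costs $\tilde O(k+|X|)$ in total.

The quantities $f_{j,C}(x^\star)-f_{j,C}(y)$ lie in $[-D,D]$ and have mean $h_j(x^\star)-h_j(y)$ under $\pi_j$. Apply Hoeffding's inequality at $x^\star$, and then the Lipschitz bounds. With high probability, for all $j$ and all $x$,
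$$|\tilde h_j(x)-h_j(x^\star)|\le\|x-x^\star\|_\infty+2\varepsilon\Delta.$$

Define $\tilde T$ and $\hat z$ as in Section A.5. Then
$$\|\tilde Tx-x^\star\|_\infty\le\gamma\|x-x^\star\|_\infty+3\varepsilon\Delta.$$
After $\tilde O(1)$ iterations from $y$, the error is at most $4H\varepsilon\Delta\le\Delta/32$. By (4), the error in $\hat z_j$ is at most $3\varepsilon\Delta+\Delta/16\le\Delta/4$.

A run sees polynomially many oracle answers, so they have a common denominator of polynomial length. The bit-length argument is otherwise unchanged. ∎

*Proof of item 2.* Let every uncertainty set contain only the uniform distribution, and let $c_s=(n!+2)^s$. Then $v^\star-c$ is a constant vector.

Suppose a run makes fewer than $n-1$ calls for some state. By Cramer's rule, there is a nonzero integer vector $\xi$ with $\|\xi\|_\infty\le n!$ that is orthogonal to $\mathbf 1_S$ and to the indicators of all sets queried for that state. The growth of $c$ gives $\xi^\top v^\star=\xi^\top c\ne0$.

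Add a small rational multiple of $\xi$ to the distribution of that state. Singletons are submodular sets, and every oracle answer in the run stays the same. However, the old value vector no longer satisfies (1). The run therefore gives a wrong answer on one of the two instances. ∎

## Appendix C: Proof of Theorem 3

*Proof.* We run Algorithm 1 with deterministic subroutines.

Let $A$ have columns $a_{U_1},\dots,a_{U_q}$, restricted to the rows in $E$. It has full column rank, because selecting one row of $B$ per state gives an invertible matrix $I-\gamma P$. Maintain $(A^\top A)^{-1}$ by the Sherman–Morrison formula when a row is deleted, and by the bordering formula when a column is added. Each insertion then costs $O(Nn)$ operations. Each query is answered by exact projection in $\tilde O(Nn)$ operations.

For Coarse, start from $y$ and run $\tilde O(1)$ iterations of
$$x_s\gets\min_{j\in E,\ s(j)=s}\big(\hat c_j+\gamma h_j(x)\big).$$
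By Lemma 2, each iteration costs $\tilde O(Nn)$ operations and oracle calls. By (4), the error falls to at most $2H\varepsilon\Delta$. With $\hat z_j=\hat c_j+\gamma h_j(x)-x_{s(j)}$, both accuracy guarantees of Lemma 4 hold.

By Lemma 7 there are $\tilde O(N)$ phases, and there are at most $N+n$ insertions. The total cost is $\tilde O(N^2n)=\tilde O(m^2n^3)$. Correctness follows from Lemma 5, and bit lengths are bounded as in Section A.6. ∎
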